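# The Price of Privacy in Federated Measurement of Demographic Disparities

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated fairness audits estimate a population-level disparity from records that cannot leave their silos. The summaries exchanged can still reveal individuals, so one would like each silo's messages to be differentially private. We determine how accurate such an audit can be. The target is the Wasserstein–Fréchet variance $U_p$, $1\le p\le2$, of the score laws of $K$ sensitive groups. Scores lie in $[0,1]^D$, and $N$ records are divided among $d\ge2$ silos with privacy parameter $\varepsilon$. Up to logarithmic factors, the optimal error over all protocols, with any number of rounds, is
$$\left(\frac{K\sqrt d}{N\varepsilon}\right)^{\min\{1,\,p/D\}}.$$
For scalar scores, the factor $K$ in the lower bound requires $d\ge\log_2(4K)$. In contrast, a trusted curator attains error $O(1/(N\varepsilon))$, and the average of local audits can be released with error $O(\sqrt d/(N\varepsilon))$, for every $K$ and in every fixed dimension. The lower bound rests on a planar transport problem whose cost is a hinge function of an inner product shared between silos. The upper bound privately optimizes transport potentials on a grid and assumes no regularity of the data. For scalar scores, $p=2$ and a fixed number of groups, a one-shot protocol is optimal up to a constant.

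## 1 Introduction

A score can satisfy demographic parity in every institution and violate it in the population they serve together. The recent paper *Federated Measurement of Demographic Disparities from Quantile Sketches* (Anonymous, n.d.) therefore proposes to audit the pooled population directly. It measures disparity by a Wasserstein–Fréchet variance, estimated from subgroup counts and local quantiles. That protocol is motivated by confidentiality but has no privacy guarantee. Its authors leave the privacy–accuracy trade-off open, and they name vector-valued scores and larger numbers of groups as further limitations.

This paper shows that these three issues are linked. With a scalar score and a few groups, a private audit costs no more than a private mean. With vector-valued scores or many groups, it costs polynomially more, whatever the protocol. The extra cost is specific to measuring a *population* quantity across silos. It affects neither a trusted curator nor an auditor who only averages local audits.

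### 1.1 Why private population audits can fail

One record changes the disparity by $O(1/N)$, so a party that sees all the data needs very little noise. Federated silos must instead protect their messages before the disparity has been computed. A group of about $\sqrt d/\varepsilon$ records, scattered among the silos, can then be moved with little effect on the transcript.

Such a move changes the disparity by $O(\sqrt d/(N\varepsilon))$. A larger error requires many moves whose effects add up and which remain invisible jointly. Optimal transport permits this, because the cost of serving one silo's records depends on where another silo's records lie. We use this dependence to hide a small excess cost in every cell of the score space.

### 1.2 Private auditing from transport potentials

The matching protocols use duality. The disparity is a maximum over potentials, and an optimal potential has small coefficients in a multiscale family of tent functions. In low dimension it suffices to release noisy tent counts once. In higher dimension we put the *barycenter* on a grid and leave the scores in place. The server proposes potentials, and the silos report noisy summaries of the grid points their records select.

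### 1.3 Relation to prior work

Federated and streaming estimators of Wasserstein distances are given by Rakotomamonjy et al. (2024) and Basu & Chanda (2025). With a trusted curator, private synthetic measures have $W_1$ error about $(N\varepsilon)^{-1/D}$ (He et al., 2023; Boedihardjo et al., 2024). Our one-shot protocol follows their multiscale approach. Private barycenters, Wasserstein tests and smooth transport maps are studied by Gu et al. (2025), Lee et al. (2026) and Lalanne et al. (2026). Lower bounds for releasing a measure or a map do not apply to a single cost, which a curator can release far more accurately. Without privacy, Niles-Weed & Rigollet (2022) show that estimating a Wasserstein distance from samples is nearly as hard as estimating the measure. Our obstruction is present even without sampling error.

The closest lower bounds concern two-party privacy. McGregor et al. (2010) use inner products to prove error about $\sqrt N$ for Hamming distance. Chen et al. (2021) construct a sensitivity-one function with error $\Omega(N/\log N)$, by summing inner-product parities over blocks and applying a hybrid argument. We borrow that architecture. The new steps are to obtain such blocks from a Euclidean transport cost, to extend the argument to any number of silos with the right dependence on $d$ and $\varepsilon$, and to match the result with a protocol.

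With one record per silo, the bound of order $\sqrt d/(N\varepsilon)$ is classical for sums (Chan et al., 2012), and the difficulty of multi-party parity is known (Kairouz et al., 2015). Issartel (2026) gives moment-matching lower bounds for functionals under non-interactive and sequentially interactive local privacy. Our model allows silos of any size and repeated queries.

The interactive protocol combines the barycenter dual (Carlier et al., 2015), a martingale rounding argument as in Eckstein & Nutz (2022), and noisy mirror descent in $\ell_1$ geometry (see Asi et al., 2021).

### 1.4 Contributions

**The optimal privacy–accuracy trade-off.** Theorem 2.2 gives the minimax error jointly in $N,d,K$ and $\varepsilon$, in every fixed dimension. It covers the range from two parties to local privacy. Corollary 2.3 gives the rate for sampled populations.

**A lower bound for all interactive protocols.** The bound holds under approximate privacy and with unlimited communication. For $D\ge2$, two silos and two groups suffice.

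**Protocols without regularity assumptions.** The upper bounds allow ties, gaps in the support and empty silo–group cells. They protect both the score and the sensitive attribute.

**Table 1: Error of three private audits**, up to logarithmic factors, with $\sigma=\sqrt d/(N\varepsilon)$.

| Audit | Who is trusted | Error |
|---|---|---|
| Centralized population audit | A curator | $O(1/(N\varepsilon))$ |
| Average local audit | Only one's own silo | $O(\sigma)$ |
| Federated population audit | Only one's own silo | $\Theta\big((K\sigma)^{\min\{1,p/D\}}\big)$ |

**Organization.** Section 2 states the model and the main theorem. Section 3 gives the protocols and Section 4 the construction behind the lower bound. Section 5 discusses limitations. The appendices complete the proofs.

## 2 Private audit target

### 2.1 Data model and disparity

A record is a pair $(s,z)$, with a group $s\in\{0,\dots,K-1\}$, $K\ge2$, and a score $z\in\mathcal Z=[0,1]^D$. Silo $j\in[d]$ holds a list $X_j$ of $n$ records, and $N=nd$. For the pooled data $X$, write
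$$\mu_s=\frac1N\sum_{i:s_i=s}\delta_{z_i},\qquad \alpha_s=\mu_s(\mathcal Z),\qquad \nu_s=\mu_s/\alpha_s .$$
Following Anonymous (n.d.), the disparity is
$$U_p=\min_{\nu\in\mathcal P(\mathcal Z)}\sum_s\alpha_sW_p(\nu_s,\nu)^p, \tag{1}$$
with Euclidean ground distance and empty groups omitted. Formula (1) also defines $U_p(\mu)$ for any *population* $\mu=(\mu_s)$, meaning a family of nonnegative measures with total mass one. For two groups, $U_2=\alpha_0\alpha_1W_2(\nu_0,\nu_1)^2$ and $U_1=\min(\alpha_0,\alpha_1)W_1(\nu_0,\nu_1)$.

Throughout, $p\in[1,2]$, and $c,C$ denote positive constants depending only on $D$ and $p$.

### 2.2 Silo-level privacy

A protocol is a tree of finite depth with countable branching. Each internal node belongs to a silo or to the server, which is party $0$ and has no data. The owner picks a child at random, with a law depending on the node and on its own data. The leaf $\tau$ is the transcript, and the estimate $\widehat U$ is a function of $\tau$. Private memory is covered by conditioning on the past transcript. Real-valued messages are rounded to arbitrarily fine precision.

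Let $f_j(\tau\mid X_j)$ be the product of party $j$'s transition probabilities along $\tau$. Then
$$\mathbb P_X(\tau)=f_0(\tau)\prod_{j=1}^df_j(\tau\mid X_j).$$
An *environment* $e$ for a set $\mathcal T$ of parties fixes a child at each node not owned by $\mathcal T$. Let $\Omega_e$ be the set of leaves consistent with $e$. The function $f_{\mathcal T}=\prod_{j\in\mathcal T}f_j$ is a probability mass function on $\Omega_e$.

**Definition 2.1 (Silo-level privacy).** *A protocol is $(\varepsilon,\delta)$-private if*
$$f_j(E\mid X_j)\le e^\varepsilon f_j(E\mid X_j')+\delta$$
*for every silo $j$, every environment $e$ for $\{j\}$, every $E\subseteq\Omega_e$, and all $X_j,X_j'$ differing in one record.*

This is the usual record-level requirement without a trusted server (Lowy & Razaviyayn, 2023).

### 2.3 Optimal accuracy

Define the minimax error
$$\mathfrak R=\inf_{(\varepsilon,\delta)\text{-private protocols}}\ \sup_X\ \mathbb E\,|\widehat U-U_p(X)|,$$
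and set
$$\sigma=\frac{\sqrt d}{N\varepsilon},\qquad \gamma=\min\{1,p/D\},\qquad \Lambda=\log(e/\sigma).$$
We always assume $d\ge2$, $0<\varepsilon\le1$ and $K\sigma\le1$. In particular, $1/N\le\sigma\le1/2$ and $1/\varepsilon\le N$.

**Theorem 2.2 (Optimal private audit).** *There is an absolute constant $C_\star$ such that the following hold.*

1. *If $0<\delta\le1/2$, then*
$$\mathfrak R\le C\,(K\sigma)^\gamma\,\Lambda^{5/2}\sqrt{\log(1/\delta)}.$$
2. *If $0\le\delta\le N^{-C_\star}$, then $\mathfrak R\ge c\sigma$. If moreover $D\ge2$ or $d\ge\log_2(4K)$, then*
$$\mathfrak R\ge c\,(K\sigma)^\gamma\,\Lambda^{-12}.$$

Thus accuracy $u$ takes about $K\sqrt d\,\varepsilon^{-1}u^{-\max\{1,D/p\}}$ records.

The theorem concerns the records actually held. Suppose instead that silo $j$ draws its records independently from an arbitrary law $P_j$, and that the target is the disparity of $d^{-1}\sum_jP_j$.

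**Corollary 2.3 (Sampled populations).** *Fix $K$ and $p\in\{1,2\}$, and let $\delta=N^{-b}$ for a constant $b\ge3C_\star$. Up to powers of $\log N$, the minimax error for this target is $N^{-1/2}+\sigma^\gamma$.*

## 3 Private federated audit from tent summaries

The results of this section are proved in Appendix A.

### 3.1 Grid approximation

Let $G_\ell=(2^{-\ell}\mathbb Z)^D\cap\mathcal Z$. For $v\in G_\ell$, define the tent function
$$B_{\ell,v}(z)=\prod_{a=1}^D\big(1-2^\ell|z_a-v_a|\big)_+ .$$
These satisfy $\sum_vB_{\ell,v}(z)=1$ and $\sum_vvB_{\ell,v}(z)=z$. Write $I_\ell\phi=\sum_v\phi(v)B_{\ell,v}$ for multilinear interpolation.

Let $\mathcal F$ be the class of functions on $\mathcal Z$ that are bounded by $2D$ in absolute value and have the form
$$\phi(z)=\min_{y\in Y}\{|z-y|^p-b(y)\},$$
with $Y\subseteq\mathcal Z$ compact and $b$ continuous. Put $\|\mu\|_{\mathcal F}=\sup_{\phi\in\mathcal F}|\int\phi\,d\mu|$.

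**Proposition 3.1 (Coefficients of potentials).** *Let $R_\ell=C2^{\ell(D-p)}$ with $C$ large enough. For every $\phi\in\mathcal F$ and $L\ge0$, there are coefficients such that*
$$I_L\phi=\sum_{\ell=0}^L\sum_{v\in G_\ell}q_{\ell,v}B_{\ell,v},\qquad \sum_v|q_{\ell,v}|\le R_\ell .$$
*Moreover, $\|\phi-I_L\phi\|_\infty\le C2^{-L}$.*

For functions $\psi_s:G_L\to\mathbb R$, define
$$\psi_s^c(z)=\min_{g\in G_L}\{|z-g|^p-\psi_s(g)\},\qquad
\Phi(\psi)=\sum_s\int\psi_s^c\,d\mu_s+\min_{g\in G_L}\sum_s\alpha_s\psi_s(g). \tag{2}$$

**Proposition 3.2 (Grid dual and stability).** *For every population,*
$$0\le\max_\psi\Phi(\psi)-U_p\le C2^{-Lp},$$
*and the maximum is attained by restrictions of functions in $\mathcal F$. For any two populations,*
$$|U_p(\mu)-U_p(\mu')|\le2\sum_s\|\mu_s-\mu_s'\|_{\mathcal F}. \tag{3}$$

By (3), one record changes $U_p$ by at most $8D/N$. The Laplace mechanism then gives the first row of Table 1. Applying it within each silo and averaging gives error $O(1/(n\varepsilon\sqrt d))=O(\sigma)$ for $d^{-1}\sum_jU_p(X_j)$, which is the second row.

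### 3.2 One-shot protocol

Take the least $L$ with $2^{-L}\le(K\sigma)^\gamma$. For every $s$, $\ell\le L$ and $v\in G_\ell$, each silo releases the sum of $B_{\ell,v}(z_i)$ over its records in group $s$. It adds independent Laplace noise of scale $2(\ell+1)(\ell+2)/\varepsilon$.

Let $Y_{s,\ell,v}$ be the sum of the releases divided by $N$. The server finds, by linear programming, a population $\widehat\mu$ supported on $G_L$ that minimizes
$$\rho(\mu')=\sum_{s,\ell}R_\ell\max_v\Big|\int B_{\ell,v}\,d\mu_s'-Y_{s,\ell,v}\Big|,$$
and reports $U_p(\widehat\mu)$.

**Proposition 3.3 (One-shot guarantee).** *This protocol is $(\varepsilon,0)$-private. Its expected error is at most $CK\sigma$ if $D=1<p$. It is at most $C(K\sigma)^\gamma\Lambda^4$ if $p=1$ or $p=D=2$.*

For scalar scores, two groups and $p=2$, the main setting of Anonymous (n.d.), this gives $\mathfrak R\asymp\sigma$ for all $0\le\delta\le N^{-C_\star}$. In all three cases, the protocol publishes a whole synthetic population. Under the conditions of Theorem 2.2, asking only for its disparity saves at most logarithmic factors.

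### 3.3 Interactive protocol

Take the least $L$ with $2^{-L}\le(K\sigma)^{1/D}$. Parametrize the potentials in (2) by
$$\psi_s=\sum_{\ell\le L}\sum_vq_{s,\ell,v}B_{\ell,v},\qquad q\in\mathcal Q=\{q:\|q_{s,\ell}\|_1\le R_\ell\text{ for all }s,\ell\}.$$
Let $R=\sum_{\ell\le L}R_\ell$, $T=\lceil\sigma^{-2}\rceil$ and $\varsigma=C\sqrt{\log(1/\delta)}/\varepsilon$. All noises below are independent centered Gaussians, added by each silo to each coordinate. Silos answer only queries in $\mathcal Q$.

1. Silos release their group counts with noise of standard deviation $\varsigma$. The server obtains weights $\widetilde\alpha_s$, clipped to $[0,1]$. Let $\widetilde\Phi$ be (2) with $\widetilde\alpha$ in its last term.
2. In each of $T$ rounds, the server broadcasts $q$. For each record, its silo finds a point $g_i$ attaining the minimum in $\psi^c_{s_i}(z_i)$. It releases its sums $\sum_{i:s_i=s}B_{\ell,v}(g_i)$ with noise of standard deviation $\varsigma\sqrt{T(L+1)}$. These give a noisy supergradient of $\widetilde\Phi$. The server takes an exponentiated-gradient step on each $\ell_1$ ball.
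3. The server broadcasts the average iterate $\bar q$. Silos release $\sum_i\psi_{s_i}^c(z_i)$ with noise of standard deviation $\varsigma(R+D)$. The server reports the resulting estimate of $\widetilde\Phi(\bar q)$.

**Proposition 3.4 (Interactive guarantee).** *This protocol is $(\varepsilon,\delta)$-private and attains the bound in part 1 of Theorem 2.2.*

## 4 Hiding a disparity between silos

### 4.1 A transport cost that depends on an inner product

Consider the minimum-cost perfect matching between equally many sources and sinks, with cost $|z-z'|^p$. In the next construction, each input bit controls the position of exactly one source.

**Theorem 4.1 (Planar configuration).** *Let $r\ge1$ and $a\in\{0,\dots,r\}$. The disc of radius $2$ contains points $v_b^0,v_b^1$ for $b\in[r]$, together with $2r$ fixed sources and $4r$ fixed sinks, with the following property. For $x,y\in\{0,1\}^r$, add sources at $v_b^{x_b}$ and $v_b^{y_b}$ for every $b$. Then the optimal matching cost is*
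$$\Gamma(x,y)=\Gamma_0+\eta\,\big(\langle x,y\rangle-a\big)_+,$$
*where $\Gamma_0$ and $\eta\ge cr^{-2}$ do not depend on $x,y$.*

*Proof.* Take two hubs $P^\pm=(0,\pm1)$. Parametrize the circles of radius $\sqrt2$ around them by
$$v^\pm(\zeta)=\big(\sqrt2\sin\zeta,\ \pm(1-\sqrt2\cos\zeta)\big).$$
Let $\zeta_b=\pi/4+b\pi/(12r)$, and set
$$v_b^1=v^+(\zeta_b),\qquad v_b^0=v^-(\zeta_b),\qquad u_b=(\tan\zeta_b,0).$$
The fixed sources are $r$ copies of $o=v^\pm(\pi/4)=(1,0)$ and $r$ copies of $o'=v^+(\pi/4+c'/r^2)$, where $c'\le\pi/24$ is a small constant. The sinks are one copy of each $u_b$, $r+a$ copies of $P^+$, and $2r-a$ copies of $P^-$.

The point $u_b$ lies on the ray from $P^\pm$ through $v^\pm(\zeta_b)$, at distance $\rho_b=1/\cos\zeta_b\in(\sqrt2,2]$. Hence
$$|v^\pm(\zeta)-u_b|^2=(\rho_b-\sqrt2)^2+2\sqrt2\,\rho_b\big(1-\cos(\zeta-\zeta_b)\big).$$
Also,
$$|v^\pm(\zeta)-P^\mp|^2=2+4(1-\sqrt2\cos\zeta).$$

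Subtract $2^{p/2}$ from every edge ending at a hub, and $(\rho_b-\sqrt2)^p$ from every edge ending at $u_b$. This lowers the cost of every matching by the same amount $\Gamma_0$. The following edges become free:

- $v_b^1$ to $u_b$ or $P^+$;
- $v_b^0$ to $u_b$ or $P^-$;
- $o$ to either hub, and $o'$ to $P^+$.

The edge from $o'$ to $P^-$ now costs $\eta\asymp c'/r^2$. For every other edge, the squared length exceeds its base value by at least an absolute multiple of $r^{-2}$. The derivative of $t\mapsto t^{p/2}$ is at least $1/8$ on $(0,16]$. So, for $c'$ small, every edge that is not free costs at least $\eta$.

Let $J=\langle x,y\rangle$. For the upper bound, match $u_b$ to a source at $v_b^1$ if there is one, and otherwise to a source at $v_b^0$. This leaves $J$ sources at points $v_b^1$, which go to $P^+$, and $r-J$ at points $v_b^0$, which go to $P^-$. Fill the remaining $r+a-J$ places at $P^+$ with copies of $o'$ first, then copies of $o$. Send the rest to $P^-$. Exactly $(J-a)_+$ copies of $o'$ go to $P^-$, and all other edges used are free.

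For the lower bound, consider the $r$ copies of $o'$ and the $2J$ sources with $x_b=y_b=1$. Their free edges reach only the $r+a$ copies of $P^+$ and $J$ of the sinks $u_b$. At least $J-a$ of these sources must therefore pay at least $\eta$. □

For scalar scores we use a simpler configuration. Given $x\in\{0,1\}^r$, place sources at the points $x_1,\dots,x_r$ and $3r$ further sources at $0$. Place $a$ sinks at $1$ and $4r-a$ at $0$. With $J=\sum_bx_b$, the cost is $\Gamma=|J-a|$, and we set $\eta=1$.

### 4.2 Two priors with different costs

Call the input bits the *secret* of a configuration. Define
$$\chi=\tfrac12\big((-1)^J-2^{-r}\big)\ \text{ in the planar case},\qquad \chi=(-1)^J\ \text{ in the scalar case}.$$
Under the uniform law on secrets, $\chi$ has mean zero, and $|\chi|\le1$. Let $\Pi_\pm$ have density $1\pm\chi$ with respect to that law.

**Proposition 4.2 (Cost gap).** *Let $r\ge20$ in the planar case and $r\ge3$ in the scalar case. For some $a$, the means of $\Gamma$ under $\Pi_+$ and $\Pi_-$ differ by at least $\eta/(5r)$.*

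*Proof.* The difference is $2|\mathbb E\chi\Gamma|$, with uniform expectation. In the planar case, let $g(a)=\mathbb E[(-1)^J(J-a)_+]$. Then
$$g(a-1)-2g(a)+g(a+1)=(-1)^a\,\mathbb P(J=a).$$
The binomial variable $J$ has a mode in $[1,r-1]$, of probability at least $1/(r+1)$. So $|g(a)|\ge1/(4r+4)$ for some $a\in\{0,\dots,r\}$. The difference is then at least $\eta\,(1/(4r+4)-r2^{-r})\ge\eta/(5r)$. The scalar case follows from the same second-difference argument applied to $|J-a|$. □

### 4.3 From configurations to a population

Appendix C places scaled configurations in the cells of the score space, with independent secrets for each cell and group. Every source is represented by about $\max\{1,\sqrt{d/r}/\varepsilon\}$ records, with $r$ logarithmic. In the planar case, half of the silos hold the records determined by $x$, and the other half hold those determined by $y$.

Ignoring logarithms, there is room for $1/\sigma$ configurations, or $1/(K\sigma)$ per group. Their diameter is thus $(K\sigma)^{1/D}$. Switching every secret from $\Pi_+$ to $\Pi_-$ changes the disparity by about $(K\sigma)^{p/D}$. Each single switch changes the law of a private transcript by only $e^{-cr}$.

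## 5 Discussion and limitations

**What the lower bound rules out.** Better sketches, longer messages and more rounds cannot improve the exponent. A more accurate audit must restrict the data, change the target, or change the trust model. Secure multi-party computation is one such change, since it can emulate a curator under cryptographic or non-collusion assumptions. Secure aggregation also lies outside Definition 2.1.

**Theoretical scope.** The general bounds differ by powers of a logarithm, which we have not optimized. For scalar scores with $d<\log_2(4K)$, the dependence on $K$ is not determined. For $1<p<D$, our protocol uses interaction and $\delta>0$, and we do not know whether either is necessary. The hard populations are atomic, so smoothness assumptions may allow faster rates.

**Practical scope.** The interactive protocol uses about $\sigma^{-2}$ rounds and serves to establish the rate. The one-shot protocol is the more natural candidate for deployment. We report no experiments.

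## Broader Impact Statement

A private audit can be much less accurate than the small sensitivity of its target suggests, especially with many intersectional groups. A small reported disparity is evidence of parity only when the audit's error bound is also small. The two should be reported together.

## References

Anonymous. Federated measurement of demographic disparities from quantile sketches. Manuscript under review, n.d.

H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

D. Basu and D. Chanda. Sublinear algorithms for estimating Wasserstein and TV distances: Applications to fairness and privacy auditing. arXiv:2503.07775, 2025.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Private measures, random walks, and synthetic data. *Probability Theory and Related Fields*, 2024.

E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

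M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

G. Carlier, A. Oberman, and É. Oudet. Numerical methods for matching for teams and Wasserstein barycenters. *ESAIM: M2AN*, 2015.

T.-H. H. Chan, E. Shi, and D. Song. Optimal lower bound for differentially private multi-party aggregation. *ESA*, 2012.

L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi. On distributed differential privacy and counting distinct elements. *ITCS*, 2021.

S. Eckstein and M. Nutz. Convergence rates for regularized optimal transport via quantization. arXiv:2208.14391, 2022.

A. Gu, S. Kunapuli, M. Bun, E. Chien, and K. Greenewald. Differentially private Wasserstein barycenters. arXiv:2510.03021, 2025.

Y. He, R. Vershynin, and Y. Zhu. Algorithmically effective differentially private synthetic data. *COLT*, 2023.

Y. Issartel. Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.

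P. Kairouz, S. Oh, and P. Viswanath. Secure multi-party differential privacy. *NeurIPS*, 2015.

C. Lalanne, D. Rodríguez-Vítores, F. Iutzeler, and J.-M. Loubes. Minimax private estimation of smooth optimal-transport maps. arXiv:2606.04683, 2026.

B. Lee, I. Kim, and C. Park. Minimax Wasserstein testing under differential privacy. arXiv:2610.14432, 2026.

A. Lowy and M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. *ICLR*, 2023.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.

A. Rakotomamonjy, K. Nadjahi, and L. Ralaivola. Federated Wasserstein distance. *ICLR*, 2024.

## A Proofs for the protocols

For a fixed vector $u$ and a centered random vector $\xi$, concavity and subadditivity of $t^{p/2}$ give
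$$\mathbb E|u+\xi|^p\le\big(|u|^2+\mathbb E|\xi|^2\big)^{p/2}\le|u|^p+\big(\mathbb E|\xi|^2\big)^{p/2}. \tag{4}$$

### A.1 Proof of Proposition 3.1

Every $\phi\in\mathcal F$ is $C$-Lipschitz, which gives the interpolation bound. Set $q_{0,v}=\phi(v)$, and $q_{\ell,v}=\phi(v)-I_{\ell-1}\phi(v)$ for $\ell\ge1$. Since $I_\ell I_{\ell-1}=I_{\ell-1}$, the expansion telescopes to $I_L\phi$. The bound at level zero is immediate.

Fix $\ell\ge1$ and $h=2^{-\ell}$. Evaluate the minimum defining $\phi$ at a minimizer for $v$, and apply (4) with $\xi=\pm he_a$. This gives
$$\phi(v+he_a)+\phi(v-he_a)-2\phi(v)\le2h^p .$$
Along a grid line, these second differences telescope to a quantity of size at most $Ch$. Their absolute values therefore sum to at most $4h^{p-1}+Ch\le Ch^{p-1}$. Over all lines in direction $a$, the sum is at most $Ch^{p-D}$.

Define $S_a$ on functions on $G_\ell$ as follows. At nodes whose $a$-th coordinate is an odd multiple of $h$, it takes the mean of the two neighbors in direction $a$. It leaves other values unchanged. Then $\|S_a\|_{\ell_1\to\ell_1}\le2$, and $I_{\ell-1}=S_1\cdots S_D$ on $G_\ell$. We have just shown $\|(\mathrm{Id}-S_a)\phi\|_1\le Ch^{p-D}$. The claim follows from
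$$\mathrm{Id}-S_1\cdots S_D=\sum_aS_1\cdots S_{a-1}(\mathrm{Id}-S_a).\qquad\square$$

### A.2 Proof of Proposition 3.2

Let $U^L\ge U_p$ be the minimum in (1) over laws on $G_L$. Round an optimal barycenter by sending $y$ to $v$ with probability $B_{L,v}(y)$. The displacement is centered and has length at most $\sqrt D\,2^{-L}$. Composing with optimal couplings and using (4) gives $U^L\le U_p+C2^{-Lp}$.

By Kantorovich duality,
$$U^L=\min_{\nu\in\mathcal P(G_L)}\sup_\psi\sum_s\Big(\int\psi_s^c\,d\mu_s+\alpha_s\int\psi_s\,d\nu\Big).$$
The objective is linear in $\nu$ on a compact simplex, and continuous and concave in $\psi$. The minimax theorem gives $U^L=\sup\Phi$.

Replace $\psi_s$ by $y\mapsto\min_{z\in\mathcal Z}\{|z-y|^p-\psi_s^c(z)\}$. This does not decrease $\psi_s$ on $G_L$ and leaves $\psi_s^c$ unchanged, so it does not decrease $\Phi$. Adding a constant to $\psi_s$ does not change $\Phi$, so we may take $\psi_s(0)=0$. Then $|\psi_s|\le D$ and $|\psi_s^c|\le2D$, so both belong to $\mathcal F$. By compactness the supremum is attained at such a $\psi$.

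Using a maximizer for $\mu$ as a candidate for $\mu'$ gives
$$U^L(\mu)-U^L(\mu')\le\sum_s\big(\|\mu_s-\mu_s'\|_{\mathcal F}+D|\alpha_s-\alpha_s'|\big).$$
The constant $D$ belongs to $\mathcal F$, so the second term is at most the first. Symmetry and $L\to\infty$ give (3). □

### A.3 Proof of Proposition 3.3

Each level has $\ell_1$ sensitivity at most $2$, and $\sum_\ell1/((\ell+1)(\ell+2))\le1$. Privacy follows by composition.

Rounding the true population $\mu$ to $G_L$ as in Appendix A.2 preserves the integral of every $B_{\ell,v}$ with $\ell\le L$. Hence $\rho(\widehat\mu)\le\rho(\mu)$. By Proposition 3.1,
$$\sum_s\|\widehat\mu_s-\mu_s\|_{\mathcal F}\le2\rho(\mu)+C2^{-L}.$$
If $W$ is a sum of $d$ independent standard Laplace variables, then $\mathbb Ee^{\pm W/(2\sqrt d)}=(1-1/(4d))^{-d}\le4/3$. The expected maximum over $v$ in $\rho(\mu)$ is therefore at most $C\sigma(\ell+1)^3$. By (3), the expected error is at most
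$$CK\sigma\sum_{\ell\le L}2^{\ell(D-p)}(\ell+1)^3+C2^{-L}.$$
The series is bounded when $D<p$. In the other two cases, substitute $2^{-L}\asymp(K\sigma)^\gamma$ and $L+1\le C\Lambda$. □

### A.4 Proof of Proposition 3.4

**Privacy.** We use the following result of Bun & Steinke (2016). An adaptive sequence of Gaussian releases, with $\ell_2$ sensitivities $\Delta_i$ and standard deviations $\varsigma_i$, is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-private, where $\varrho=\sum_i\Delta_i^2/(2\varsigma_i^2)$. The sensitivities in our three steps are at most $\sqrt2$, $2\sqrt{L+1}$ per round, and $2(R+D)$. Thus $\varrho\le5/\varsigma^2$, which suffices.

**Accuracy.** By Propositions 3.1 and 3.2, some $q^*\in\mathcal Q$ attains $\max\Phi=U^L$. On $\mathcal Q$,
$$|\Phi-\widetilde\Phi|\le R\|\alpha-\widetilde\alpha\|_1,\qquad \mathbb E\|\alpha-\widetilde\alpha\|_1\le CK\sigma\sqrt{\log(1/\delta)}.$$
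The function $\widetilde\Phi$ is concave in $q$. If $g_*$ attains its last minimum, a supergradient has coordinates
$$\widetilde\alpha_sB_{\ell,v}(g_*)-\frac1N\sum_{i:s_i=s}B_{\ell,v}(g_i)\in[-1,1].$$
In round $t$, the server's estimate $H_t$ of this vector is conditionally unbiased. Its noise variance per coordinate is at most $C(L+1)\log(1/\delta)$, because $\sigma^2T\le2$. Since $\log(2|G_L|)\le C(L+1)$, each block satisfies
$$\mathbb E\|H_{t,s,\ell}\|_\infty^2\le C(L+1)^2\log(1/\delta).$$

Exponential weights on the vertices of an $\ell_1$ ball, started uniformly with step $\beta$, satisfy the standard bound
$$\sum_{t\le T}\langle H_{t,s,\ell},\,q^*_{s,\ell}-q_{t,s,\ell}\rangle\le R_\ell\Big(\frac{\log(2|G_\ell|)}{\beta}+\frac\beta2\sum_{t\le T}\|H_{t,s,\ell}\|_\infty^2\Big).$$
Take $\beta=(T(L+1)\log(1/\delta))^{-1/2}$, sum over blocks, and use concavity:
$$\mathbb E\big[\widetilde\Phi(q^*)-\widetilde\Phi(\bar q)\big]\le CKR\sigma(L+1)^{3/2}\sqrt{\log(1/\delta)}.$$
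The same bound then holds for the expectation of the nonnegative quantity $U^L-\Phi(\bar q)$. It also covers the weight error and the noise in step 3.

Finally, $R\le C(L+1)2^{L(D-p)_+}$, so $KR\sigma\le C\Lambda(K\sigma)^\gamma$. Also $U^L-U_p\le C(K\sigma)^{p/D}\le C(K\sigma)^\gamma$. □

## B Technical lemmas on private transcripts

Fix an $(\varepsilon,\delta)$-private protocol with $\delta\le N^{-C_\star}$. We use group privacy: changing at most $w$ records in a silo satisfies Definition 2.1 with parameters $(w\varepsilon,we^{w\varepsilon}\delta)$. Throughout, $0/0=0$.

### B.1 A product inequality

For a function $F$ on transcripts and a set $\mathcal T$ of parties, define
$$\|F\|_{\mathcal T}=\sup_e\sum_{\tau\in\Omega_e}|F(\tau)|,$$
where $e$ ranges over environments for $\mathcal T$. Note that $\|f_{\mathcal T}\|_{\mathcal T}=1$. When $\mathcal T$ contains all parties, including the server, this is the $\ell_1$ norm.

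**Lemma B.1.** *If $\mathcal T$ and $\mathcal T'$ are disjoint, then $\|FF'\|_{\mathcal T\cup\mathcal T'}\le\|F\|_{\mathcal T}\|F'\|_{\mathcal T'}$.*

*Proof.* The norm $\|F\|_{\mathcal T}$ is computed upward from the leaves, by summing over children at nodes owned by $\mathcal T$ and taking the supremum elsewhere. Induct on the depth. At a node owned by one of the two sets, use $\sum_ia_ib_i\le(\sum_ia_i)\sup_ib_i$. At other nodes, use $\sup_ia_ib_i\le\sup_ia_i\sup_ib_i$. □

### B.2 Records at random positions

Let $\mathcal T$ be a set of $d'$ silos, and let $k,M\ge1$ satisfy $8kM\le nd'$. Reserve $k$ disjoint sets of record positions, called *lanes*.

- If $k\le d'$, give each lane its own $g=\lfloor d'/k\rfloor$ silos. The lane consists of $\lfloor ng/2\rfloor$ of their positions.
- If $k>d'$, each lane consists of $2M$ positions within one silo. Each silo holds at most $\lceil k/d'\rceil\le2k/d'$ lanes.

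In both cases every lane has at least $2M$ positions, and the lanes occupy at most half of the positions of $\mathcal T$.

Fix data $X^\circ$ for $\mathcal T$, and declare at least half of the positions in each lane *free*. Choose one free position per lane, independently and uniformly, and call this choice $\omega$. Overwrite these positions with a prescribed list of $k$ records to obtain $X^\omega$. Put
$$A=\mathbb E_\omega f_{\mathcal T}(\cdot\mid X^\omega),\qquad f^\circ=f_{\mathcal T}(\cdot\mid X^\circ),\qquad \kappa=\frac{\varepsilon^2k^2}{d'} .$$

**Lemma B.2 (Second moment).** *Let $\delta'=2ke^{2+4\sqrt\kappa}\delta/\varepsilon$. There is a function $0\le\widetilde A\le A$, vanishing where $f^\circ$ does, such that*
$$\|A-\widetilde A\|_{\mathcal T}\le\delta',\qquad \|\widetilde A^2/f^\circ\|_{\mathcal T}\le e^{C_0\kappa+\delta'},$$
*where $C_0\ge41$ is an absolute constant.*

*Proof.* Each silo has at most $w=\lceil k/d'\rceil$ records overwritten. Let $a=w\varepsilon\le\max\{1,2\sqrt\kappa\}$ and $\beta=2e^{2a}\delta/\varepsilon$, so that $k\beta\le\delta'$.

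Write $f_j^\omega$ and $f_j^\circ$ for silo $j$'s factors. In any environment, the event $E=\{f_j^\omega>e^{2a}f_j^\circ\}$ satisfies
$$f_j^\omega(E)\le e^{-a}f_j^\omega(E)+we^a\delta .$$
Hence $f_j^\circ(E)\le f_j^\omega(E)\le\beta/2$. The same holds with the two factors exchanged. Let $\widetilde f_j^\omega$ equal $f_j^\omega$ outside these two events and zero on them, and set $\widetilde A=\mathbb E_\omega\prod_j\widetilde f_j^\omega$. At most $k$ silos are touched by $\omega$, so Lemma B.1 gives $\|A-\widetilde A\|_{\mathcal T}\le k\beta$.

Under $f_j^\circ$, in any environment, the ratio $Z=\widetilde f_j^\omega/f_j^\circ$ has mean at most one. Therefore
$$\mathbb EZ^2\le\min\{e^{2a},\ 1+(e^{2a}-1)^2+\beta\}\le e^{41a^2+\beta}.$$
Let $\omega'$ be an independent copy of $\omega$. By Cauchy–Schwarz, $\|\widetilde f_j^\omega\widetilde f_j^{\omega'}/f_j^\circ\|_{\{j\}}\le e^{41a^2+\beta}$. This norm is at most one if $\omega$ or $\omega'$ leaves silo $j$ untouched. Let $Q\le k$ count the silos touched by both. Lemma B.1 gives
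$$\|\widetilde A^2/f^\circ\|_{\mathcal T}\le e^{k\beta}\,\mathbb E\,e^{41a^2Q}.$$

If $k>d'$, then $a^2Q\le(2k\varepsilon/d')^2d'=4\kappa$. If $k\le d'$, then $a=\varepsilon\le1$, and each lane has at least $ng/6$ free positions. So $Q$ is a sum of $k$ independent indicators, each with mean at most $6/g\le12k/d'$. Thus
$$\mathbb E\,e^{41a^2Q}\le\exp\Big(\frac{12k^2}{d'}\big(e^{41\varepsilon^2}-1\big)\Big)\le e^{C_0\kappa}.\qquad\square$$

### B.3 What a set of silos can reveal

Let $c_1=1/(10C_0)$.

**Lemma B.3.** *In the setting of Appendix B.2, the following hold if $C_\star$ is large enough.*

1. *Let $A,A'$ correspond to any two lists of records. If $k=1$ or $\kappa\le c_1$, then $\|A-A'\|_{\mathcal T}\le1$.*
2. *Let $k=rt$ with $r\le32\log N$, and divide the lanes into $r$ batches of $t$. For $x\in\{0,1\}^r$, let $A_x$ correspond to a list whose records in batch $b$ depend only on $x_b$. If $t=1$ or $\kappa\le c_1r$, then, for uniform $x$,*
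$$\big\|(\mathbb E_xA_x^2)^{1/2}\big\|_{\mathcal T}\le2\,(1.3)^{r/2}.$$

*Proof.* **Part 1.** If $k=1$, fix $\omega$. The two datasets differ in one record. Privacy and Lemma B.1 bound the norm by $2(e^\varepsilon-1+2\delta)/(e^\varepsilon+1)\le1$.

If $\kappa\le c_1$, then $\delta'\le1/100$, because $k$ and $1/\varepsilon$ are at most $N$. Cauchy–Schwarz and Lemma B.2 give
$$\|A-f^\circ\|_{\mathcal T}\le\big(e^{C_0\kappa+\delta'}-1+2\delta'\big)^{1/2}+\delta'\le\tfrac12,$$
and likewise for $A'$.

**Part 2, when $\kappa\le c_1r$.** Since $r\le32\log N$, we have $2^r\delta'\le1/100$ for $C_\star$ large. Pointwise,
$$(\mathbb E_xA_x^2)^{1/2}\le(\mathbb E_x\widetilde A_x^2)^{1/2}+\sum_x(A_x-\widetilde A_x).$$
The second term has norm at most $1/100$. By Cauchy–Schwarz against $f^\circ$, the first has norm at most $e^{(r/10+\delta')/2}\le1.01\,(1.3)^{r/2}$.

**Part 2, when $t=1$.** By Minkowski's inequality we may fix $\omega$. Write $F_x$ for the resulting function $f_{\mathcal T}$. Each ordered pair of adjacent strings $x,x'$ changes one record in one silo $j$. Associate with it the bad event
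$$\{f_j(\cdot\mid x)>e^{1.2}f_j(\cdot\mid x')\}.$$
In any environment, this event has mass at most $\delta/(1-e^{-0.2})\le6\delta$ under $x$. By group privacy, its mass is at most $e^r(r+6)\delta$ under any other string. There are $r2^r$ bad events, and $(\mathbb E_xF_x^2)^{1/2}\le\sum_xF_x$. By Lemma B.1, their total contribution to the norm is at most $r(r+6)(4e)^r\delta\le1$.

For any other transcript, flipping one bit changes $F_x$ by a factor at most $e^{1.2}$. Reveal the bits one at a time. Each step multiplies the conditional mean of $F_x$ by $1\pm u$ with equal probabilities, where $|u|\le\tanh(0.6)$. Since $\tanh^2(0.6)<0.3$,
$$\mathbb E_xF_x^2\le(1.3)^r(\mathbb E_xF_x)^2 .$$
These transcripts contribute at most $(1.3)^{r/2}\|\mathbb E_xF_x\|_{\mathcal T}=(1.3)^{r/2}$. □

## C Proof of the lower bound

We prove part 2 of Theorem 2.2. Let $c_0=\sqrt{c_1/3}<1/8$.

### C.1 The bound $c\sigma$

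Let $k=\max\{1,\lfloor c_0\sqrt d/\varepsilon\rfloor\}$, so that $c_0\sigma/2\le k/N\le1/2$. Start from the dataset in which every record has group $0$ and score $0$. It has $U_p=0$. Overwrite $k$ records by $(1,e_1)$, which gives $U_p\ge k/(2N)$.

If $k\ge2$, then $8k\le N$, and we choose the positions using lanes over all silos with $M=1$. If $k=1$, we use a fixed position. Part 1 of Lemma B.3, or its proof for a fixed position, shows that the two transcript laws are within total variation $1/2$. Le Cam's two-point bound gives $\mathfrak R\ge c\sigma$.

This also proves the second bound whenever $\sigma$ exceeds a constant. From now on, $\sigma$ is sufficiently small.

### C.2 The hard populations

**Parameters.** If $D\ge2$, use the planar configuration with $r=\lceil30\log(1/\sigma)\rceil\le32\log N$. If $D=1$, use the scalar configuration with $r=\lceil\log_2(4K)\rceil\le d$. In both cases $r\le C\Lambda$. Choose $a$ by Proposition 4.2. For a small constant $c_2$, set
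$$t=\max\Big\{1,\Big\lfloor\frac{c_0}{\varepsilon}\sqrt{\frac dr}\Big\rfloor\Big\},\qquad \theta_0=c_2r^{-8},\qquad M_0=\Big\lfloor\frac{\theta_0N}{16rt}\Big\rfloor,\qquad K'=\min\{K-1,M_0\}.$$
We have $c_0\sigma N/(2\sqrt r)\le t\le\sigma N$. Hence $cr^{-9}/\sigma\le M_0\le C/\sigma$.

Let $m=\lfloor M_0/K'\rfloor$ if $D\ge2$, and $m=1$ if $D=1$. Put
$$M=K'm,\qquad \theta=\frac{16rtM}{N}\le\theta_0,\qquad h=\frac1{\lceil(m+1)^{1/D}\rceil}.$$
If $D\ge2$, then $M\ge M_0/2$, $\theta\ge\theta_0/4$ and $m\le C/(K\sigma)$. If $D=1$, then $h=1/2$ and $\theta\ge c\min\{K\sigma,r^{-8}\}$. In both cases,
$$\theta h^p\ge c\,r^{-8}(K\sigma)^\gamma. \tag{5}$$

We may assume $M\ge C_1r^4$ for any fixed $C_1$. For small $\sigma$, this can fail only when $D=1$ and $K-1<C_1r^4$. In that case Appendix C.1 already gives the claim.

**Scores.** Divide $\mathcal Z$ into cells of side $h$, ordered so that consecutive cells are adjacent. At the center of each of the first $m$ cells, place a copy of the configuration scaled by $h/20$. Let $z_0$ be the center of the next cell. Define a reference law $\lambda$ with mass $3/4$ at $z_0$ and mass $1/(16rm)$ at each sink, counted with multiplicity.

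Each group $s\in\{1,\dots,K'\}$ has one secret per configuration cell, so there are $M$ secrets. The group has $t$ records at each resulting source, and $12rtm$ records at $z_0$. These groups have total weight $\theta$. Groups above $K'$ are empty.

Group $0$ has the remaining $n_0=(1-\theta)N$ records. To define its law $\nu_0$, list the atoms of $\lambda$ in cell order and round their cumulative masses down to multiples of $1/n_0$. Each atom has mass at least $1/(16rm)\ge1/n_0$. The rounding moves mass less than $1/n_0$ from each atom to the next, over distance at most $2h$. Thus
$$W_p(\nu_0,\lambda)^p\le\frac{(r+2)m\,(2h)^p}{n_0}\le C\theta h^p. \tag{6}$$
At least $3n_0/4\ge N/2$ records equal $(0,z_0)$. Call these records *fillers*.

**Allocation to silos.** In the planar case, take two disjoint teams of $d'=\lfloor d/2\rfloor$ silos, each with $k=rt$ lanes. For every secret $(x,y)$, the first team receives the $rt$ records determined by $x$, one per lane and batched by bit. The second team receives those determined by $y$.

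In the scalar case, take $r$ disjoint teams of $d'=\lfloor d/r\rfloor$ silos, each with $k=t$ lanes. For every secret $x$, team $b$ receives the $t$ records determined by $x_b$, one per lane.

The condition $8kM\le nd'$ holds in both cases. If $t\ge2$, then $\kappa\le c_1r$ in the planar case and $\kappa\le c_1$ in the scalar case.

Independently in each lane, put its $M$ records at uniformly random distinct positions, and put fillers in the other positions. There are enough fillers because lanes occupy at most $N/2$ positions. The remaining records do not depend on the secrets. Place them outside the lanes in a fixed order.

Let $\mathbb P_\pm$ describe this experiment when the $M$ secrets are independent with law $\Pi_\pm$.

### C.3 The disparities are separated

The laws $\nu_s$, $1\le s\le K'$, and $\lambda$ give equal mass to each cell. Their support points are within $h/5$ inside a cell, and at least $4h/5$ apart across cells. If a coupling moves mass across cells, remove that part and rematch it within cells, which is possible by balance and lowers the cost. Optimal transport therefore decomposes over cells.

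Writing $\Gamma_i$ for the matching cost of secret $i$, we obtain
$$V:=\sum_{s\ge1}\alpha_sW_p(\nu_s,\lambda)^p=\frac{\theta(h/20)^p}{16r}\cdot\frac1M\sum_{i=1}^M\Gamma_i,\qquad V\le\theta h^p .$$

Next we compare $V$ with $U_p$. Let $V'=\sum_{s\ge1}\alpha_sW_p(\nu_s,\nu_0)^p$. By Minkowski's inequality and (6),
$$|V'^{1/p}-V^{1/p}|\le C\theta^{2/p}h .$$
Taking $\nu=\nu_0$ in (1) gives $U_p\le V'\le C\theta h^p$. A barycenter $\nu^*$ satisfies $W_p(\nu_0,\nu^*)^p\le2U_p$, since $\alpha_0\ge1/2$. Hence
$$V'^{1/p}\le U_p^{1/p}+(2\theta U_p)^{1/p}\le U_p^{1/p}+C\theta^{2/p}h .$$
Together these give
$$|U_p-V|\le C\theta^{1+1/p}h^p\le C\theta^{3/2}h^p. \tag{7}$$

Let $\Delta=|\mathbb E_+V-\mathbb E_-V|$. By Proposition 4.2,
$$\Delta\ge\frac{\theta(h/20)^p}{16r}\cdot\frac{\eta}{5r}\ge c\,\theta h^pr^{-4}. \tag{8}$$
The constants in (7) and (8) do not depend on $c_2$. Choosing $c_2$ small makes $|U_p-V|\le\Delta/8$.

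Each $\Gamma_i$ lies in an interval of length $\eta r$. So $V$ has standard deviation at most $5r^2\Delta/\sqrt M$ under either law. For $C_1$ large, Chebyshev's inequality yields
$$\mathbb P_\pm\big(|U_p-\mathbb E_\pm V|\le\Delta/4\big)\ge7/8. \tag{9}$$

### C.4 The transcripts are indistinguishable

Switch the secrets from $\Pi_+$ to $\Pi_-$ one at a time. For one switch, condition on all other secrets and on the positions of their records. In each lane, the remaining record is then uniform over at least half of the positions, independently across lanes. This is the setting of Appendix B.2, with fillers in the free positions.

Let $f_{\rm rest}$ be the product of the factors of the server and of the silos outside all teams. It does not depend on the secret being switched.

**Planar case.** Given $(x,y)$, the transcript has probability $A_xA'_yf_{\rm rest}$, where $A_x$ and $A'_y$ belong to the two teams. The total variation distance for this switch is
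$$\sum_\tau\big|\mathbb E_{x,y}[\chi(x,y)A_x(\tau)A'_y(\tau)]\big|\,f_{\rm rest}(\tau).$$
The Hadamard matrix $((-1)^{\langle x,y\rangle})$ has operator norm $2^{r/2}$. Therefore
$$|\mathbb E_{x,y}\chi A_xA'_y|\le\tfrac12\big(2^{-r/2}+2^{-r}\big)(\mathbb E_xA_x^2)^{1/2}(\mathbb E_yA_y'^2)^{1/2}.$$
By Lemma B.1 and part 2 of Lemma B.3, the distance is at most $4(1.3/\sqrt2)^r\le4\sigma^2$. Since $M\le C/\sigma$, the sum over all switches is at most $1/4$.

**Scalar case.** Given $x$, the transcript has probability $f_{\rm rest}\prod_bA^b_{x_b}$, and
$$\mathbb E_x\Big[\chi(x)\prod_bA^b_{x_b}\Big]=\prod_b\frac{A_0^b-A_1^b}{2}.$$
By Lemma B.1 and part 1 of Lemma B.3, the distance is at most $2^{-r}$. Since $M<K$, the sum over all switches is again at most $1/4$.

**Conclusion.** Guess the sign according to which of $\mathbb E_\pm V$ is closer to $\widehat U$. The two error probabilities of this test sum to at least $3/4$. By (9),
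$$\mathbb P_+\big(|\widehat U-U_p|\ge\Delta/4\big)+\mathbb P_-\big(|\widehat U-U_p|\ge\Delta/4\big)\ge\tfrac12 .$$
Some dataset therefore has expected error at least $\Delta/16$. By (5) and (8), this is at least $c(K\sigma)^\gamma\Lambda^{-12}$. □

## D Proof of Corollary 2.3

**Upper bound.** The class $\mathcal F$ has uniform metric entropy $O(u^{-D/p})$ at scale $u$. For $p=1$, this is the classical bound for bounded Lipschitz functions. For $p=2$, the functions $|z|^2-\phi(z)$ are convex, bounded and Lipschitz, and the bound is due to Bronshtein (1976).

Symmetrization and Dudley's entropy bound apply to independent records with different laws. Together with (3), they bound the expected difference between the empirical and population disparities by $CK(N^{-1/2}+N^{-p/D})\log N$. Since $N^{-p/D}\le\sigma^\gamma$, part 1 of Theorem 2.2 completes the bound.

**Lower bound.** For the term $N^{-1/2}$, put group $0$ at score $0$ and group $1$ at $e_1$. Apply the two-point bound to $\alpha_1=1/4$ and $\alpha_1=1/4+cN^{-1/2}$.

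For the privacy term, take a protocol for sampled populations and fixed datasets with $3n$ records per silo. Let each silo privately draw $n$ of its records with replacement and run the protocol. The population target is exactly the disparity of the fixed pooled dataset.

It remains to check that this procedure is private. Fix a silo, an environment and an event. Replace the silo's dataset by a neighbor in one draw at a time. Let $\pi(x)$ be the probability of the event given that this draw equals $x$. Privacy gives
$$\pi(x)-\pi(x')\le(e^\varepsilon-1)\inf\pi+\delta\qquad\text{for all }x,x'.$$
So the event probabilities $P,P'$ at two consecutive steps satisfy
$$P\le\Big(1+\frac{e^\varepsilon-1}{3n}\Big)P'+\frac{\delta}{3n}.$$
After $n$ steps, the factor is at most $e^\varepsilon$ and the additive term is at most $\delta$. Finally, $\delta\le(3N)^{-C_\star}$, so part 2 of Theorem 2.2 applies with $\sigma/3$ in place of $\sigma$. □
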